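# Scheduling LLM Inference with Shared Prefixes and Branching Outputs: Tight Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A Large Language Model (LLM) server stores a prefix once in its Key-Value (KV) cache, however many requests or reasoning branches extend it. Existing competitive analyses of memory-constrained batching give each request private memory and a single output sequence. We study total weighted completion time when prompts share prefixes and each output is a tree of tokens, revealed only as it is generated. The cache holds $M$ tokens, and evicted tokens must be recomputed.

We determine the optimal competitive ratio up to a constant factor. Suppose that every prefix shared by two prompts leaves at least $D$ cache slots free, and let $K=\log_2(4M/D)$. First, we show that every randomized algorithm has ratio $\Omega(K/\log K)$. Second, we give a deterministic polynomial-time algorithm with ratio $O(K/\log K)$, for arbitrary weights, arrival times and per-token computation cost. The ratio is therefore constant when shared prefixes leave a constant fraction of the cache free, and is $\Theta(\log M/\log\log M)$ in general. Finally, we show that without branching a constant ratio is attainable under any amount of sharing, if planning time is unrestricted.

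**Keywords:** LLM inference, prefix sharing, tree search, non-clairvoyant scheduling, competitive ratio

## 1 Introduction

An LLM generates a token by attending to all the tokens before it, whose keys and values are kept in the KV cache. The size of this cache limits how many tokens a server can generate in parallel.

**Sharing in the KV Cache.** A cache entry depends only on the text up to its token. Serving systems therefore keep one copy of a common system prompt or document (Kwon et al., 2023; Zheng et al., 2024). The same applies within a response when parallel sampling or tree search forks it. The memory used by a batch is thus the size of a union of paths in a tree.

**Batching and Scheduling.** Ignoring this structure is expensive. Take $n$ requests with the same $n$-token prompt and one output token each, and let $M=2n$. They fit in one batch. A scheduler that charges every request for its own prompt runs them one at a time and loses a factor of $(n+1)/2$. Exploiting the structure is difficult because the cost of a request depends on its companions, and their output lengths and widths are unknown.

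**Our focus.** Feng, Liu, Yang and Zhang (2026) obtain a constant competitive ratio for unknown output lengths, with neither sharing nor branching. Dexter et al. (2025) analyze prefix reuse during prompt processing and leave non-constant decoding lengths open. Mitzenmacher and Shahout (2025) raise the scheduling of reasoning workloads as an open direction. We ask: *with a shared cache and unknown, possibly branching outputs, how close can a scheduler come to the hindsight optimum?*

### 1.1 Results Roadmap

**Model and benchmark.** Section 2 gives a model with a hard memory limit and a cost for computing or recomputing each token. Section 3 bounds the hindsight optimum by a volume in which deeper tokens weigh more.

**Tight competitive ratio.** Section 4 proves matching bounds of order $K/\log K$ (Theorems 4.1 and 4.3).

**Sequential outputs.** Section 5 gives ratios of 14 (randomized) and 96 (deterministic) when outputs do not branch. It also gives a polynomial-time algorithm that never resumes an evicted request and has constant ratio when $D=\Omega(M)$.

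The worst-case ratios are as follows.

| | Disjoint prompts | Shared prefixes |
|---|---|---|
| Sequential outputs | $\Theta(1)$ (Feng, Liu, Yang and Zhang, 2026) | $\Theta(1)$ (Theorem 5.1) |
| Branching outputs | $\Theta(1)$ (Theorem 4.3) | $\Theta(\log M/\log\log M)$ (Theorems 4.1, 4.3) |

### 1.2 Related Work

**Scheduling under a KV Cache Limit.** Jaillet et al. (2025) introduced the problem without sharing, together with the memory-time volume bound that we refine in Section 3 and use in Appendix B. Wang, Ye and Zhou (2025) treat unequal prompts, and Chen, Ye and Zhou (2025) treat uncertain lengths. For unknown lengths, Feng, Yang and Zhang (2026) obtain ratio 61.92 with equal prompt lengths. Feng, Liu, Yang and Zhang (2026), the work closest to ours, obtain a constant for arbitrary prompt lengths. Memory is additive over requests in all these papers.

**Prefix Reuse.** Zheng et al. (2024) show that depth-first order maximizes cache hits, and Harris et al. (2026) study auctions over such orders. Dexter et al. (2025) study time to first token with one cached prompt. Wu, Silwal and Zhang (2026) analyze eviction from a prefix cache. Static packing with tree-structured sharing appears in Sindelar, Sitaraman and Shenoy (2011). We know of no earlier competitive bound on completion time that accounts for shared memory during decoding.

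**Techniques.** We use the doubling framework of Hall et al. (1997) and a memory-limited form of the parallel depth-first schedules of Blelloch, Gibbons and Matias (1999). Proportional fairness was applied to non-clairvoyant scheduling by Im, Kulkarni and Munagala (2018). Our discrete version is the local search for Proportional Approval Voting of Aziz et al. (2018). Hiding a critical path is a classical lower-bound device (Feldmann et al., 1998). Section 5 uses maximal lotteries (Fishburn, 1984) and a committee-selection theorem of Charikar et al. (2025), which builds on Jiang, Munagala and Wang (2020).

## 2 Model

One worker has a cache of $M$ tokens. Request $j$ has an arrival time $a_j\ge0$, a weight $w_j>0$ and a nonempty prompt.

**Requests.** Each nonempty prefix of a prompt is a *prompt node*, and these nodes form a forest. Let $P_j$ be the set of nodes of prompt $j$, and write
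$$s_j=|P_j|,\qquad R_j=M-s_j,\qquad P(S)=\bigcup_{j\in S}P_j .$$
The output of $j$ is a finite rooted tree $O_j$ of *output nodes*. It is private to $j$, and its root is attached below the last node of $P_j$. The root has *level* 1, and $O_j$ has $h_j\le R_j$ levels, so every root-to-leaf context fits in the cache. The output is *sequential* if $O_j$ is a path.

An instance has *slack* $D\in\{1,\dots,M\}$ if $|P_i\cap P_j|\le M-D$ for all $i\ne j$. Every instance has slack 1. We set $K=\log_2(4M/D)\ge2$.

We order requests lexicographically by prompt. The requests that contain any given prompt node are then consecutive.

**Batch Processing.** In round $t$ the worker caches a set $X_t$ of at most $M$ nodes belonging to requests that have arrived. Two rules apply:

1. $X_t$ contains all ancestors of its nodes.
2. An output node of level greater than 1 may be in $X_t$ only if its parent was cached in some earlier round.

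An output node is *generated* when it is first cached. The round takes time
$$1+\kappa\,|X_t\setminus X_{t-1}|,$$
where $X_0=\emptyset$ and $\kappa\ge0$ is known. Thus every *load* of a node costs $\kappa$, whether it is prompt processing, decoding or recomputation. The worker may idle between rounds.

**Information.** The prompt and weight of a request are revealed on arrival. Output trees are fixed in advance but hidden. After generating a node, the scheduler learns its number of children.

**Evaluation Metrics.** Let $C_j$ be the time by which all of $O_j$ has been generated. We minimize $\sum_jw_jC_j$, which is the weighted end-to-end latency when all requests arrive at time 0. Let OPT be the minimum cost when the whole instance is known. An algorithm is $\alpha$-*competitive* if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ on every instance.

## 3 Hindsight Optimal Benchmark and Weighted Volume

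Let $d(v)$ be the number of nodes on the path from a root of the forest to $v$, including $v$. Define $\rho(v)=M-d(v)+1$, the space available to $v$ and its descendants. An output node of $j$ at level $i$ has $\rho(v)=R_j-i+1$.

Let $Q$ be a subtree of $O_j$ containing the root, and let $h(Q)$ be its number of levels. For $v\in Q$, let $h_Q(v)$ be the number of levels of the subtree of $Q$ rooted at $v$. Define
$$\mathrm{vol}(Q)=\sum_{v\in Q}\frac{h_Q(v)}{\rho(v)} .$$

**Lemma 3.1.** *Suppose that a schedule completes a set $S$ of requests by time $T$. Then:*

*(a) $\kappa|P(S)|+\kappa\sum_{j\in S}|O_j|\le T$.*

*(b) At most $T$ rounds end by time $T$, and each $j\in S$ has $P_j$ cached in at least $h_j$ of them.*

*(c) $\sum_{j\in S}\mathrm{vol}(O_j)\le4T$.*

*Proof.* Every node is loaded at least once, and the output nodes on a path are generated in distinct rounds. This gives (a) and (b).

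For (c), call a cached output node $v$ *short* in a round if its cached subtree has at most $\lceil\rho(v)/2\rceil$ levels. Let $z$ be a deepest cached node, so that $\rho(v)\ge\rho(z)$ for all cached $v$.

Fewer than $\rho(z)$ cached nodes lie off the path to $z$. A short node on this path satisfies $\rho(v)-\rho(z)+1\le(\rho(v)+1)/2$, that is, $\rho(v)\le2\rho(z)-1$. There are at most $\rho(z)$ such nodes. Hence $\sum_{v\text{ short}}1/\rho(v)\le2$ in every round.

Now fix $v\in O_j$ and $1\le i\le h_{O_j}(v)$. In the first round that generates a node $i-1$ levels below $v$ in its subtree, the cached subtree of $v$ has exactly $i$ levels. Since $h_{O_j}(v)\le\rho(v)$, the node $v$ is short in at least $h_{O_j}(v)/2$ rounds. Summing over rounds proves (c). ∎

## 4 Efficient Scheduling Algorithm and Theoretical Results

We begin with the lower bound, which is proved in Appendix A.1.

**Theorem 4.1.** *For all $M$ and $D$, every randomized algorithm has competitive ratio $\Omega(K/\log K)$ on instances with slack $D$. This holds already for $\kappa=0$, unit weights and arrivals at time 0.*

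Our algorithm, Proportional Depth-first Sweeps (PDS), matches this bound. It works in phases $i=0,1,\dots$. Phase $i$ has parameter $T=2^i$ and starts at time $T$ or at the end of the previous phase, whichever is later.

Let $A$ be the set of arrived, unfinished requests at the start of the phase, and let $W=w(A)$. The phase is skipped if $A$ is empty. It ignores all earlier progress, so in its description and analysis "generated" means generated in this phase.

**Output budgets.** Call $j$ *long* if $R_j<D/2$. Two long prompts never fit in the cache together, since their union has more than $2(M-D/2)-(M-D)=M$ nodes. Define
$$\mathrm{cost}_j(Q)=\mathrm{vol}(Q)+\kappa|Q|+h(Q)\cdot\mathbf 1\{j\text{ is long}\}.$$
This cost grows with $Q$.

The phase maintains a subtree $Q_j\subseteq O_j$, initially empty. The root is offered to $Q_j$ at the start. The children of a node are offered one at a time when that node is generated. An offered node is accepted if the enlarged tree satisfies
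$$\mathrm{cost}_j(Q_j)\le72\,T\,w_j/W. \tag{1}$$
Only accepted nodes are generated.

**Sweeps.** The routine $\mathrm{Sweep}(B)$ takes a set $B$ of requests, each with a level limit. A node of $Q_j$, for $j\in B$, is *ready* if it is ungenerated, it is within the limit, and it is the root or has a generated parent. An output node is *live* if it is ready or has a ready descendant.

Let $m=M-|P(B)|$. While a ready node exists, the sweep runs a round that caches $P(B)$ and the first $m$ live nodes in a fixed depth-first preorder, or all live nodes if there are fewer. The round is *crowded* if more than $m$ nodes are live.

**Bands and groups.** The phase first selects a set $A'\subseteq A$ of requests whose prompts are worth loading. Let $\lambda=\lceil\sqrt K\rceil\ge2$. For $k\ge0$, set
$$r_k=\frac M{\lambda^k},\qquad \mu_k=\frac{r_k}{2\lambda},\qquad \ell_k=\lfloor\mu_k/2\rfloor,\qquad \Delta_k=1+\lfloor\kappa r_k\rfloor .$$
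*Band* $A_k$ consists of the requests of $A'$ that are not long and satisfy $2\mu_k<R_j\le r_k$. A nonempty band has $r_k\ge D/2$, so the number $H$ of nonempty bands is at most $1+K/\log_2\lambda$. Therefore
$$H+\lambda=O(K/\log K). \tag{2}$$

A *group* is a set $B\subseteq A_k$ with $|P(B)|\le M-\mu_k$. Every singleton is a group. Consider a list of $N$ groups in which request $j$ appears $\tau_j$ times. The list is *proportional* if
$$\sum_{j\in B}\frac{w_j}{\tau_j+1}\le\frac{2w(A_k)}N\quad\text{for every group }B\subseteq A_k. \tag{3}$$

Each request has a *target*, initially 0. To *grant $x$ levels* to a group $B\subseteq A_k$, raise the target of every member by $x$. Then run $\mathrm{Sweep}(B)$, with each member's limit set to the smaller of its target and $\ell_k$.

> **Algorithm 1: One phase of PDS**
>
> 1. Choose $A'\subseteq A$ maximizing $w(A')-\frac{W}{12T}\,\kappa|P(A')|$.
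> 2. For each nonempty band $A_k$:
>    - **(a)** If $\Delta_k>1$, split $A_k$ greedily into maximal consecutive groups. In that order, grant each $\min\{\Delta_k-1,T\}$ levels.
>    - **(b)** If $\Delta_k\le T$, compute a proportional list of $N_k=\lceil72T/\Delta_k\rceil$ groups. Grant each nonempty one $\Delta_k$ levels, in the order of their first members.
> 3. In lexicographic order, run $\mathrm{Sweep}(\{j\})$ with no level limit for every $j\in A'$ that is long, or that lies in a band $A_k$ and has a node of level $\ell_k+1$ in $Q_j$.

If $D$ is unknown, each phase can use the largest slack of its own set $A$, which is at least $D$. The next proposition is proved in Appendix A.2.

**Proposition 4.2.** *Proportional lists exist. The computation per phase and per round is polynomial in $M$ and the size of the revealed instance.*

**Theorem 4.3.** *PDS is $O(K/\log K)$-competitive on instances with slack $D$, for all weights, arrival times and $\kappa\ge0$.*

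We show that each phase is short, and that it finishes most of the weight that the optimum finishes by time $T$.

### Upper bound on the length of a phase

From here on, $Q_j$ denotes the final accepted tree of the phase, and $h(v)=h_{Q_j}(v)$. Step 1 could have chosen the empty set. This fact and (1) give
$$\kappa|P(A')|\le12T,\qquad \sum_j\mathrm{cost}_j(Q_j)\le72T. \tag{4}$$

**Lemma 4.4 (Groups).**

*(a) Every $S\subseteq A_k$ with $|P(S)|\le M$ is a union of at most three groups.*

*(b) If the greedy split of a nonempty band $A_k$ has $G_k$ groups, then $\sum_k(G_k-1)r_k\le4\lambda|P(A')|$.*

*Proof.* Every prompt in $A_k$ has length in $[M-r_k,\,M-2\mu_k)$.

(a) Suppose that $S$ is not a group. Let $U$ be its shortest initial segment that is not a group, let $j$ be the last request of $U$, and let $V=S\setminus U$. Then $U\setminus\{j\}$ and $\{j\}$ are groups. By consecutiveness, $P(U)\cap P(V)\subseteq P_j$. If $V$ were not a group, we would have
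$$|P(S)|>2(M-\mu_k)-(M-2\mu_k)=M,$$
a contradiction.

(b) Let $B$ be a greedy group other than the last. Let $i$ be its first request and $j$ the request following $B$. Call the nodes of $P(B\cup\{j\})\setminus P_i$ *new*. There are more than $\mu_k$ of them. Each first occurs in a request of $A_k$ after $i$ and no later than $j$, so different groups of the band have disjoint sets of new nodes.

Call $v$ *deep for band $k$* if $r_k/\lambda<M-d(v)<2r_k$. We claim that at least $\mu_k$ new nodes are deep. This is clear if all of them are. Otherwise some new node has depth at most $M-2r_k$. It lies on a prompt of $B\cup\{j\}$, whose later nodes are also new. At least $\lfloor r_k\rfloor\ge\mu_k$ of these have depth in $(M-2r_k,M-r_k]$, which proves the claim.

Since $2\lambda\le\lambda^2$, a node is deep for at most two bands. Hence $\sum_k(G_k-1)\mu_k\le2|P(A')|$. ∎

**Lemma 4.5 (Sweeps).**

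*(a) A phase has at most $4\lambda\sum_j\mathrm{vol}(Q_j)$ crowded rounds.*

*(b) A sweep that generates at most $x$ levels of each request has at most $x$ uncrowded rounds.*

*(c) The number of output loads in a sweep is at most the number of nodes ever live in it plus the number of nodes it generates.*

*Proof.* Say that a round *clears* a live node $v$ if it generates all ready nodes in the subtree of $v$. The shallowest ungenerated nodes of $Q_j$ in that subtree are ready. Clearing $v$ therefore completes one more level of the subtree, and $v$ is cleared at most $h(v)$ times in the phase.

(a) It suffices to show that every crowded round satisfies
$$\sum_{v\text{ cleared}}\frac1{\rho(v)}\ge\frac1{4\lambda}.$$
Let $z$ be the first uncached live node. Every cached output node that is not an ancestor of $z$ has its whole subtree before $z$, and so is cleared.

In Step 2, we have $m\ge\mu_k$, and $z$ has fewer than $\ell_k\le\mu_k/2$ output ancestors. At least $\mu_k/2$ nodes are cleared, each with $\rho(v)\le r_k$. The sum is at least $\mu_k/(2r_k)=1/(4\lambda)$.

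In Step 3, we have $m=R_j$, so exactly $\rho(z)$ cached output nodes are not ancestors of $z$. If all of them have $\rho(v)\le2\rho(z)$, the sum is at least $1/2$. Otherwise let $v$ be one with $\rho(v)>2\rho(z)$.

The ready nodes of this sweep start on a common level, and each round replaces an initial segment of them by their accepted children. Their levels therefore remain nonincreasing in preorder. It follows that $v$ has a ready descendant at least as deep as $z$. The path from $v$ to this descendant is cleared, and it contains every value of $\rho$ from $\rho(z)$ to $2\rho(z)$. Again the sum is at least $1/2$.

(b) A request that has a ready node in the last round has one in every round of the sweep. Each uncrowded round completes one of its levels.

(c) A node that stops being live does not become live again in that sweep. So a node is loaded a second time only after being evicted while live.

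The nodes that become live between two rounds are exactly the newly ready ones. If there are $y$ of them, the preorder rank of any live node rises by at most $y$, and at most $y$ live nodes are evicted. Each node becomes ready once and is eventually generated, which gives the bound. ∎

**Lemma 4.6 (Phase length).** *Even from an empty cache, a phase lasts at most $\Lambda T$, where $\Lambda=O(K/\log K)$.*

*Proof.* We bound four contributions, using (4) throughout.

*Crowded rounds.* There are at most $288\lambda T$ by Lemma 4.5(a).

*Uncrowded rounds.* We apply Lemma 4.5(b).

- Step 2(a) has at most $\sum_kG_k\min\{\kappa r_k,T\}\le HT+48\lambda T$, by Lemma 4.4(b).
- Step 2(b) has at most $N_k\Delta_k\le73T$ per band.
- Step 3 has at most $h(Q_j)$ for request $j$. If $j$ is long, this is at most $\mathrm{cost}_j(Q_j)$. Otherwise $h(Q_j)>r_k/(4\lambda)$, and a longest path gives $\mathrm{vol}(Q_j)\ge h(Q_j)^2/(2r_k)\ge h(Q_j)/(8\lambda)$. The total is at most $576\lambda T$.

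*Prompt loads.* By consecutiveness, each execution of Step 2(a) or Step 3 loads each node of $P(A')$ at most once. In Step 2(b), the prompts of the first members account for at most $|P(A')|$ loads, and each group has at most $r_k$ further prompt nodes. Since $\kappa r_kN_k\le\Delta_kN_k\le73T$, prompt loads take time at most $(2H+1)12T+73HT$.

*Output loads.* A node $v$ is live in a sweep only if the sweep generates one of the $h(v)$ levels of its subtree. Step 2(b) grants consecutive blocks of $\Delta_k$ levels, so $v$ is live in at most $h(v)/\Delta_k+2$ of those sweeps. It is live in at most two other sweeps, and it is generated once. Moreover,
$$\kappa h(v)/\Delta_k\le h(v)/r_k\le h(v)/\rho(v).$$
By Lemma 4.5(c), output loads take time at most $\sum_j(\mathrm{vol}(Q_j)+5\kappa|Q_j|)\le360T$.

The total is $O((H+\lambda)T)$, and (2) completes the proof. ∎

### Lower bound on the progress of a phase

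Let $C_j^*\ge1$ be the completion times in an optimal schedule. Let $W^*(T)$ be the weight of the requests with $C_j^*>T$.

**Lemma 4.7 (Progress).** *Let $S=\{j\in A:C_j^*\le T\}$. The requests of $S$ left unfinished by the phase weigh at most $W/4$.*

*Proof.* Request $j$ finishes if it passes three tests:

1. $j\in A'$.
2. $\mathrm{cost}_j(O_j)\le72Tw_j/W$.
3. $j$ is long, or its final target is at least $h_j$.

Indeed, by the second test every offered node is accepted. A long request then finishes in Step 3. A request of $A_k$ finishes in Step 2 if $h_j\le\ell_k$. Otherwise a node of level $\ell_k+1$ is accepted, and the request finishes in Step 3. We show that each test in turn removes weight at most $W/12$ from $S$.

*First test.* Comparing $A'$ with $A'\cup S$ in Step 1 and using Lemma 3.1(a) gives
$$w(S\setminus A')\le\frac W{12T}\,\kappa|P(S)|\le\frac W{12}.$$

*Second test.* No two long prompts are cached together, so Lemma 3.1(b) bounds the sum of $h_j$ over long $j\in S$ by $T$. With parts (a) and (c), this gives $\sum_{j\in S}\mathrm{cost}_j(O_j)\le6T$. The requests that exceed their budgets thus weigh at most $6W/72=W/12$.

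*Third test.* Fix a band. If $\Delta_k>T$, every target equals $T$, and $h_j\le T$ for $j\in S$. Otherwise the target of $j$ is $\Delta_k-1+\Delta_k\tau_j$, so failure implies $h_j\ge\Delta_k(\tau_j+1)$.

In any round of the optimal schedule, the requests of $A_k$ with cached prompts form at most three groups, by Lemma 4.4(a). Apply (3) to these groups, sum over rounds, and use Lemma 3.1(b):
$$\sum_{j\in S\cap A_k}\frac{w_jh_j}{\tau_j+1}\le\frac{6T\,w(A_k)}{N_k}\le\frac{\Delta_k\,w(A_k)}{12}.$$
The failing requests of this band therefore weigh at most $w(A_k)/12$. Summing over bands completes the proof. ∎

*Proof of Theorem 4.3.* Let $W_i$ be the unfinished weight at the start of phase $i$, including requests that have not arrived. Such requests have $C_j^*>2^i$. Lemma 4.7 gives
$$W_{i+1}\le W_i/4+W^*(2^i).$$
In particular, $Z=\sum_{i\ge0}2^iW_i$ is finite, and
$$Z\le\frac Z2+\sum_jw_j\Big(1+\sum_{i\ge0:\,2^i<C_j^*}2^{i+1}\Big)\le\frac Z2+4\,\mathrm{OPT}.$$

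Take $\Lambda\ge1$. By Lemma 4.6 and induction, phase $i$ ends by time $1+\Lambda\sum_{k\le i}2^k$. Hence the cost of PDS is at most $W_0+\Lambda Z\le(1+8\Lambda)\,\mathrm{OPT}$. ∎

## 5 Sequential Outputs

With disjoint prompts we have $D=M$, so Theorem 4.3 shows that branching alone costs only a constant. We now show the same for sharing alone. Throughout this section, all outputs are sequential.

We also cover the stricter preemption rule of earlier work. In a *restart schedule*, the number of cached output nodes of a request either grows by one in each round or resets to zero or one. Restart schedules with disjoint prompts, unit weights and $\kappa=0$ give the model of Feng, Liu, Yang and Zhang (2026).

**Theorem 5.1.** *For sequential outputs and any slack, there is a randomized 14-competitive algorithm and a deterministic 96-competitive algorithm. The same holds when both the algorithm and the optimum must use restart schedules.*

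These algorithms search over all schedules and do not run in polynomial time. The deterministic one uses the following theorem of Charikar et al. (2025).

> In every finite election with strict rankings, there is a set of at most six candidates such that no other candidate is ranked above all of them by more than half of the voters.

The theorem extends to weighted voters by replication and a limit.

*Proof.* Fix a set $A$ of arrived requests and a time $T$. A *plan* is a schedule of duration at most $T$, starting from an empty cache, for the hypothetical instance in which each $j\in A$ is present at time 0 and has output length $R_j$. Its *reach* $u_j$ is the number of output nodes of $j$ that it generates. There are finitely many reach vectors.

A plan can be run on the real instance by dropping the output nodes of each request once it finishes. This takes time at most $T$ and completes every $j$ with $h_j\le u_j$. Conversely, take the optimal rounds that end by time $T$ and restrict them to $A$. They form a plan whose reach $u^*$ satisfies $u_j^*=h_j$ whenever $C_j^*\le T$.

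Consider the symmetric zero-sum game on reach vectors with payoff $\sum_jw_j\,\mathrm{sgn}(u_j-u'_j)$. Its value is zero. So for $u$ drawn from an optimal strategy and for every $u'$,
$$\mathbb E\,w(\{j:u_j<u'_j\})\le\mathbb E\,w(\{j:u_j>u'_j\}).$$
The two sides sum to at most $w(A)$, so the left side is at most $w(A)/2$. The randomized algorithm runs $q=1$ plan drawn in this way.

For the deterministic algorithm, let each request rank the reach vectors by its own coordinate, breaking ties arbitrarily. Run the at most $q=6$ plans given by the cited theorem.

In both cases, compare with $u^*$. The requests of $A$ that have $C_j^*\le T$ and remain unfinished have expected weight at most $w(A)/2$.

Set $T_i=(4/3)^{i+\xi}$ for $i\in\mathbb Z$. Here $\xi$ is uniform on $[0,1)$ in the randomized case and is zero otherwise. For $i\ge0$, apply the step above with $T=T_i$ during the interval $[3qT_i,4qT_i]$.

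Given $\xi$, let $W_i$ be the expected unfinished weight at the start of this interval, and let $W_i=W_0$ for $i<0$. Then $W_{i+1}\le W_i/2+W^*(T_i)$ for all $i\in\mathbb Z$. Multiplying by $T_{i+1}$ and summing gives
$$\sum_iT_iW_i\le4\sum_iT_iW^*(T_i),$$
where both series converge. Since $4T_i=\sum_{k\le i}T_k$, the expected cost given $\xi$ is at most $q\sum_iT_iW_i$.

Finally, $\sum_{i:T_i<C}T_i$ is at most $4C$, and its mean over uniform $\xi$ is $C/\ln(4/3)$. The two ratios are therefore at most $6\cdot4\cdot4=96$ and $4/\ln(4/3)<14$. ∎

The last theorem restores polynomial time under the restart rule. Its proof is in Appendix B.

**Theorem 5.2.** *For sequential outputs, there is a deterministic polynomial-time algorithm that uses only restart schedules and is $O\big(\frac MD\cdot\frac K{\log K}\big)$-competitive against the unrestricted optimum.*

For $D=\Omega(M)$ this ratio is constant. It extends the completion-time guarantee of Feng, Liu, Yang and Zhang (2026) to shared prefixes, weights and computation costs.

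## 6 Discussion

With shared prefixes and unknown branching outputs, the optimal competitive ratio is $\Theta(K/\log K)$. It is unbounded only when outputs branch and shared prefixes nearly fill the cache.

The results have several limits. We have not optimized constants. The upper bound is uniform in $\kappa$, but the lower bound uses $\kappa=0$, so better ratios may be possible for large $\kappa$. With arrivals, we bound completion time and not flow time, for which a constant ratio is impossible even without sharing in the non-preemptive model of Jaillet et al. (2025). Our output trees do not depend on the schedule, which excludes searches that prune one branch according to the progress of another. It also remains open whether a constant ratio for sequential outputs and arbitrary slack can be achieved in polynomial time.

## A Appendix for Section 4

### A.1 Proof of Theorem 4.1

The claim is trivial for bounded $K$. Otherwise let $n\ge2$ be the largest integer with $Dn^{n+1}<M$. Then $(n+1)^{n+2}\ge M/D$, so $n=\Omega(K/\log K)$.

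**The instance.** For $k=1,\dots,n$, set $g_k=Dn^k$ and $R_k=ng_k$. The prompt of request $k$ consists of the first $M-R_k$ tokens of one fixed string. Its output contains a *backbone* path of $n$ nodes starting at the root.

Every backbone node except the last has $g_k$ children. One of them, chosen uniformly and independently, continues the backbone. All other output nodes are leaves. The instance has slack $D$.

**The optimum.** The longest prompt contains the others and leaves $R_1\ge n^2$ slots free. So all backbones can be generated together in $n$ rounds. The whole output of request $k$ has $1+(n-1)g_k\le R_k$ nodes, so one more round per request finishes it. Thus $\mathrm{OPT}\le2n^2$.

**An online algorithm.** By Yao's principle it suffices to bound the expected cost of a deterministic algorithm. For each non-final backbone node of request $k$, list its children in order of generation, breaking ties by index. Give *credit* $1/g_k$ to every child up to and including the backbone child.

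Fix all other random choices. Until the backbone child has been generated, the run does not depend on which ungenerated child it is. Its position in the list is therefore uniform on $\{1,\dots,g_k\}$. Hence the total credit $Y_k$ of request $k$ satisfies
$$Y_k\le n,\qquad \mathbb E\,Y_k\ge(n-1)/2.$$

Each round generates nodes of total credit at most 2. To see this, let $k$ be the smallest index with a cached output node. The credited nodes of request $k$ generated in this round are children of a single node, so they carry credit at most 1. The cache holds at most $R_k=Dn^{k+1}$ output nodes. Each node of a request with larger index carries credit at most $1/(Dn^{k+1})$, which gives at most 1 more.

Let $Y_{(1)},\dots,Y_{(n)}$ be the credits in order of completion. Then
$$\sum_kC_k\ \ge\ \frac12\sum_i\sum_{i'\le i}Y_{(i')}\ \ge\ \frac1{2n}\sum_iY_{(i)}\sum_{i'\le i}Y_{(i')}\ \ge\ \frac{(\sum_kY_k)^2}{4n}.$$
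By Jensen's inequality, the expected cost is at least $n(n-1)^2/16$. The competitive ratio is at least $(n-1)^2/(32n)=\Omega(K/\log K)$. ∎

### A.2 Proof of Proposition 4.2

Start with $N$ empty groups and consider the potential
$$\Phi=\sum_{j\in A_k}w_j\sum_{i=1}^{\tau_j}\frac1i .$$
Removing a listed group $B'$ lowers $\Phi$ by $\sum_{j\in B'}w_j/\tau_j$. These losses sum to at most $w(A_k)$, so one of them is at most $w(A_k)/N$.

If a group $B$ violates (3), replacing the group of least loss by $B$ raises $\Phi$ by more than $w(A_k)/N$. Since $\Phi\le w(A_k)(1+\ln N)$, the list is proportional after at most $N(1+\ln N)$ replacements.

To find a violating group, place the profit $w_j/(\tau_j+1)$ on the last node of $P_j$. We need an ancestor-closed set of at most $\lfloor M-\mu_k\rfloor$ nodes with maximum profit. Dynamic programming over the prompt forest, indexed by the number of chosen nodes, finds one in polynomial time. The same program with profits $w_j$ solves Step 1.

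If $N_k>M|A_k|$, we instead list every singleton $M$ times. This shorter list preserves Lemma 4.6. It also makes every target at least $M$, so no request of the band fails the third test of Lemma 4.7. All lists thus have polynomial length. The sweeps and the budget checks are polynomial in the revealed instance. ∎

## B Appendix for Section 5

### Proof of Theorem 5.2

In each phase, first simulate Algorithm 1 from an empty cache, replacing the output of every $j\in A$ by a path of $R_j$ nodes. Let $u_j$ be the number of output nodes of $j$ that the simulation generates.

The set $A'$, the budgets and the targets depend only on prompts and weights. So every request that passes the three tests of Lemma 4.7 has $u_j\ge h_j$. It suffices to give each request $u_j$ uninterrupted decoding rounds within time $(4M/D+1)\Lambda T$. The proof of Theorem 4.3 then applies with this phase length.

Discard the requests with $u_j=0$. Let $F$ consist of the prompts and the first $u_j$ output nodes of the remaining requests. For $v\in F$, let $\eta(v)$ be the largest number of output nodes on a downward path in $F$ starting at $v$. Put $c(v)=\eta(v)/M+\kappa$.

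The simulation loads $v$ and caches it for at least $\eta(v)$ rounds. Counting memory-time volume as in Jaillet et al. (2025) and applying Lemma 4.6 gives
$$\sum_{v\in F}c(v)\le\Lambda T,\qquad \max_ju_j\le\Lambda T. \tag{5}$$

**Large requests.** Call $j$ *large* if $s_j+u_j>M-D/2$. Run each large request alone, in time at most $u_j+\kappa M$.

The last $p=s_j+u_j-\min\{s_j,M-D\}$ nodes of its path belong to no other request, and $p\ge\max\{u_j,D/2\}$. Their $\eta$-values sum to $\sum_{i=1}^p\min\{i,u_j\}\ge pu_j/2$. So the running time is at most $4M/D$ times the sum of $c(v)$ over these private nodes.

**Other requests.** Admit the remaining requests in lexicographic order. Request $j$ is *open* for $u_j$ rounds from its admission, and it decodes during those rounds until it finishes. At the start of each round, keep admitting the next request $z$ as long as the currently open set $B$ satisfies
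$$|P(B\cup\{z\})|+u_z+\sum_{j\in B}u_j\le M.$$

Cache the prompts of the open requests, the current outputs of those still decoding, and the prompt of the most recently admitted request. All of this was reserved at the latest admission, so it fits. By consecutiveness, every node is loaded at most once.

In a round in which the next request $z$ is refused,
$$|P(B)\setminus P_z|+\sum_{j\in B}u_j>M-s_z-u_z\ge D/2. \tag{6}$$
If $v\in P(B)\setminus P_z$, then all requests of this stage that contain $v$ have already been admitted. So $v$ is counted in (6) in at most $\eta(v)$ rounds. Over all rounds, request $j$ contributes at most $u_j^2$ to the second term. This is at most twice the sum of $\eta$ over its output nodes.

The number of rounds with a refusal is therefore at most $(4/D)\sum_v\eta(v)$, where the sum is over the nodes of requests that are not large. From the last admission onward there are at most $\max_ju_j$ rounds.

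The two stages charge disjoint sets of nodes. Including loads, their total time is at most
$$\frac{4M}D\sum_{v\in F}c(v)+\max_ju_j,$$
which is at most $(4M/D+1)\Lambda T$ by (5). ∎
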